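# A short proof of the asymptotics of the central path for a class of degenerate SDP problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a pair of semidefinite programming (SDP) problems with linearly independent constraints, strictly feasible primal and dual points, and no strictly complementary solution. Da Cruz Neto, Ferreira and Monteiro characterized when the degenerate diagonal blocks of the central path $(X(\nu),S(\nu),y(\nu))$ are $\mathcal O(\sqrt\nu)$. In that case they proved that the path is analytic in $\nu^{1/4}$ at zero, and they described its limit and the limit of its normalized derivative. We give a short proof of all these statements. It requires no preliminary sharp estimates of the off-diagonal blocks, and it obtains convergence as a consequence of analyticity. The same proof shows that the degenerate blocks are $\mathcal O(\sqrt\nu)$ if and only if the path is analytic in $\sqrt\nu$ at zero.

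**Key words:** Central path, semidefinite programming, strict complementarity, analyticity, limiting behavior.

**AMS subject classification:** 90C22, 90C25, 90C51.

## 1 Introduction

This paper gives a simpler proof of the main result of da Cruz Neto, Ferreira and Monteiro [5]. The result concerns primal and dual strictly feasible SDP problems, with independent constraints, for which strict complementarity fails. It says that the degenerate diagonal blocks of the central path are $\mathcal O(\sqrt\nu)$ exactly when the product of their norms is $\mathcal O(\nu)$, and exactly when two homogeneous semidefinite systems have only the zero solution. Under these conditions, a scaled version of the path is analytic in $\nu^{1/4}$ at zero, its limit solves a log-barrier problem, and the path itself converges with exact order $\sqrt\nu$. These are Theorems 2, 4, 5 and 6 of [5]; all numbering refers to the preprint of July 2003.

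The limiting behavior of central paths was first examined for linear programming and complementarity problems; see for example [1, 13]. For solvable sufficient linear complementarity problems, Stoer and Wechs [18] proved analyticity at zero in $\nu$ under strict complementarity, and in $\sqrt\nu$ without it.

For SDP, the central path converges [9, 10] to a maximally complementary solution [7]. Under strict complementarity, Luo, Sturm and Zhang [12] found its limit and its rate of convergence, and Halická [8] proved that it is analytic at zero. Weighted paths are treated in [4, 17]. Without strict complementarity, Basu and Mohammad-Nezhad bounded the worst-case rate [2] and proved analyticity in $\nu^{1/\rho}$ for some integer $\rho$ [3]. The latter result was extended to families of weighted paths in [14], and Pataki [16] gave a normal form for problems lacking strict complementarity. These general results do not supply the exponent or the limit found in [5], and we know of no earlier proof of those facts other than the original one.

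That proof begins with its hardest step, a sharp estimate of the off-diagonal blocks based on matrix square roots and Hoffman's lemma. Convergence, the equivalence of the three conditions, analyticity, and the vanishing of certain derivatives are then established by separate arguments. We replace these steps by one cycle of implications, based on three observations.

1. The bound on the product of the norms implies the algebraic condition directly, through a single orthogonality relation.
2. The algebraic condition keeps the scaled path bounded. The implicit function theorem then applies at any accumulation point, so the limit need not be identified beforehand.
3. The scaled path in the variable $t$, where $\nu=t^4$, is also defined for $t<0$. The off-diagonal estimates and the vanishing derivatives follow from the identity $(-t)^4=t^4$, and so does analyticity in $\sqrt\nu$.

Several ingredients are borrowed. The scaling and the nonsingularity argument for the Jacobian are those of [5], and the method of scaling followed by the implicit function theorem is older [8, 18]. Our Lemma 3 is the standard degeneration of a subspace to its space of initial forms (compare [6, §15.8]), and is a coordinate-free form of Lemmas 11 and 12 of [5]. Our Lemma 4 applies to the whole scaled matrix the normalization that Lemma 9 of [5] applies to one block. Lemma 13 of [5] is a first-order case of the parity used here. No result of [5] is assumed. We use only the basic SDP facts recalled in Section 2 and the analytic implicit function theorem.

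Section 2 sets up the problem and the three conditions. Section 3 introduces the scaling and proves three lemmas. Section 4 establishes the equivalences, analyticity and the description of the limit. Section 5 deduces the behavior of the derivative and of the off-diagonal blocks. We do not revisit the application to quadratically constrained problems given in [5].

### 1.1 Notation and terminology

We write $\mathcal S^n$ for the space of real symmetric $n\times n$ matrices, with inner product $H\bullet K=\operatorname{tr}HK$ and associated norm $\|\cdot\|$. The relations $H\succeq0$ and $H\succ0$ mean that $H$ is positive semidefinite and positive definite, respectively. The submatrix of $H$ with rows in $J$ and columns in $J'$ is $H_{JJ'}$. The symbols $\mathcal O$ and $o$ refer to the limit in which the parameter tends to zero. A function defined for positive arguments is *analytic at* $0$ if it is given by a convergent power series on some interval $(0,\epsilon)$.

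We use the analytic implicit function theorem [11] in the following form. Suppose $F(X,t)\in\mathcal S^n$ is analytic near $(W,0)\in\mathcal S^n\times\mathbb R$, with $F(W,0)=0$ and with invertible derivative in $X$ at that point. Then there is an analytic curve $W(t)$, defined for $|t|<\epsilon$, such that $W(0)=W$ and $F(W(t),t)=0$.

## 2 Preliminaries

This section fixes the assumptions, recalls the optimal partition, and states the conditions to be compared.

Given $C\in\mathcal S^n$, $b\in\mathbb R^m$ and a linear map $\mathbb A:\mathcal S^n\to\mathbb R^m$, the primal and dual problems are

$$
(P)\quad\min\{C\bullet X:\ \mathbb AX=b,\ X\succeq0\},\qquad
(D)\quad\max\{b^Ty:\ \mathbb A^*y+S=C,\ S\succeq0\}.
$$

The following assumptions are in force in all our statements.

**A1)** $\mathbb A$ is onto.

**A2)** $(P)$ has a feasible point with $X\succ0$, and $(D)$ has one with $S\succ0$.

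**A3)** No optimal pair satisfies $X+S\succ0$.

By **A1**, the variable $y=(\mathbb A\mathbb A^*)^{-1}\mathbb A(C-S)$ is an affine function of $S$, so it suffices to study $X$ and $S$. We recall three standard consequences of **A1** and **A2** (see for example [15]). Both problems have optimal solutions. A feasible pair is optimal if and only if $XS=0$. For each $\nu>0$, exactly one feasible triple $(X(\nu),S(\nu),y(\nu))$ satisfies $XS=\nu I$. These triples form the *central path*.

Choose optimal solutions $X^*$ and $S^*$ of maximum rank. Since $X^*S^*=0$, an orthogonal change of basis makes both diagonal, and we work in that basis. Let $B$ and $N$ index the positive diagonal entries of $X^*$ and $S^*$, respectively. These sets are disjoint, and the set $T$ of remaining indices is nonempty by **A3**. Every optimal pair $(\bar X,\bar S)$ satisfies

$$
\bar X=0\ \text{ outside the block }BB,\qquad \bar S=0\ \text{ outside the block }NN. \tag{1}
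$$

Indeed, otherwise averaging with $(X^*,S^*)$ would increase one of the ranks.

Put $L=\operatorname{Null}\mathbb A$ and $M=\operatorname{Im}\mathbb A^*=L^\perp$. The central path is then described by

$$
X-X^*\in L,\qquad S-S^*\in M,\qquad XS=\nu I,\qquad X,S\succ0. \tag{2}
$$

This description is unchanged when $(X,X^*,L,B)$ is exchanged with $(S,S^*,M,N)$. The words "by symmetry" will refer to this exchange.

**Lemma 1.** The central path has the following properties:

a) $H\bullet S(\nu)=0$ for every $\nu>0$ and every $H\in L$ with $H_{NN}=0$;

b) $X_{NN}(\nu)=\mathcal O(\nu)$ and $S_{BB}(\nu)=\mathcal O(\nu)$;

c) $X_{TT}(\nu)\to0$ and $S_{TT}(\nu)\to0$ as $\nu\downarrow0$.

*Proof.* These facts are well known; compare [12]. By (2), $H\bullet S(\nu)=H\bullet S^*$ for $H\in L$, which gives a). For any feasible pair $(X',S')$, expanding $(X(\nu)-X')\bullet(S(\nu)-S')=0$ yields

$$
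X(\nu)\bullet S'+X'\bullet S(\nu)=n\nu+X'\bullet S'.
$$

Both terms on the left are nonnegative. The choice $(X',S')=(X^*,S^*)$ gives b), since $S^*_{NN}\succ0$ and $X^*_{BB}\succ0$. The choice $(X(1),S(1))$ shows that the path is bounded for $\nu\le1$. Its accumulation points as $\nu\downarrow0$ are feasible and satisfy $XS=0$, so c) follows from (1). □

Here are the three conditions considered in [5].

**A4)** $X_{TT}(\nu)=\mathcal O(\sqrt\nu)$ and $S_{TT}(\nu)=\mathcal O(\sqrt\nu)$.

**A4′)** $\|X_{TT}(\nu)\|\,\|S_{TT}(\nu)\|=\mathcal O(\nu)$.

**A4″)** If $H\in L$ vanishes in the rows and columns indexed by $N$, and $H_{TT}\succeq0$, then $H_{TT}=0$. The same holds with $M$ and $B$ in place of $L$ and $N$.

Condition **A4″** says precisely that systems (38) and (39) of [5] have only the zero solution.

## 3 Some technical results

We first derive **A4″** from **A4′**. We then scale the path, find the limits of the scaled subspaces, and show that **A4″** keeps the scaled path bounded.

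**Lemma 2.** Condition **A4′** implies **A4″**.

*Proof.* We omit the argument $\nu$. Let $\lambda=\lambda(\nu)>0$ be the smallest eigenvalue of $S_{TT}$. The Schur complement formula gives $X_{TT}=\nu(S^{-1})_{TT}\succeq\nu(S_{TT})^{-1}$, so $\|X_{TT}\|\ge\nu/\lambda$. By Lemma 1(c) and **A4′**,

$$
\frac\nu\lambda\le\|X_{TT}\|\to0,\qquad
\frac{\|S_{TT}\|}{\lambda}\le\frac{\|X_{TT}\|\,\|S_{TT}\|}{\nu}=\mathcal O(1).
$$

Thus $S_{TT}=\mathcal O(\lambda)$ and, by Lemma 1(b), $S_{BB}=o(\lambda)$. The inequalities $S_{ij}^2\le S_{ii}S_{jj}$ then give $S_{BT}=o(\lambda)$. If $H$ satisfies the hypotheses in the first half of **A4″**, Lemma 1(a) shows that

$$
0=H\bullet S=H_{TT}\bullet S_{TT}+o(\lambda)\ge\lambda\operatorname{tr}H_{TT}+o(\lambda).
$$

Dividing by $\lambda$ and letting $\nu\downarrow0$ gives $\operatorname{tr}H_{TT}\le0$, so $H_{TT}=0$. The second half follows by symmetry. □

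Order the indices as $B,T,N$, and assign *degrees* to the nine blocks of a matrix according to the table

$$
\begin{pmatrix}0&1&2\\1&2&3\\2&3&4\end{pmatrix}.
$$

Let $E_k\subset\mathcal S^n$ be the space of matrices supported on the blocks of degree $k$, and let $H^{[k]}$ be the component of $H$ in $E_k$. Write $E_{\le k}=\bigoplus_{j\le k}E_j$ and $E_{\ge k}=\bigoplus_{j\ge k}E_j$, an empty sum being $\{0\}$. Note that $X^*\in E_0$ and $S^*\in E_4$.

For every real $t\ne0$, **of either sign**, put

$$
P_t=\operatorname{Diag}(I_B,\,t^{-1}I_T,\,t^{-2}I_N),\qquad D_t=\operatorname{Diag}(t^{-2}I_B,\,t^{-1}I_T,\,I_N),
$$

and define the scaled path and subspaces by

$$
\tilde X(t)=P_tX(t^4)P_t,\quad \tilde S(t)=D_tS(t^4)D_t,\quad L(t)=P_tLP_t,\quad M(t)=D_tMD_t.
$$

In components,

$$
X^{[k]}(t^4)=t^k\tilde X^{[k]}(t),\qquad S^{[k]}(t^4)=t^{4-k}\tilde S^{[k]}(t). \tag{3}
$$

The symmetry exchanges $P_t$ with $D_t$ and degree $k$ with degree $4-k$. Since $P_tD_t=t^{-2}I$, we have $M(t)=L(t)^\perp$. Moreover $P_tX^*P_t=X^*$ and $D_tS^*D_t=S^*$, so (2) becomes

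$$
\tilde X(t)-X^*\in L(t),\qquad \tilde S(t)-S^*\in M(t),\qquad \tilde X(t)\tilde S(t)=I. \tag{4}
$$

To extend the subspaces to $t=0$, define

$$
L_k=\{H^{[k]}:H\in L\cap E_{\le k}\},\qquad M_k=\{H^{[k]}:H\in M\cap E_{\ge k}\},
$$

and set $L(0)=L_0\oplus\dots\oplus L_4$ and $M(0)=M_0\oplus\dots\oplus M_4$.

**Lemma 3.** The orthogonal projector $\Pi_t$ onto $L(t)$ is an analytic function of $t\in\mathbb R$, and $M(t)=L(t)^\perp$ for every $t\in\mathbb R$.

*Proof.* Build a basis $H_1,\dots,H_d$ of $L$ by successively extending bases along the chain $L\cap E_{\le0}\subset\dots\subset L\cap E_{\le4}$. Let $k_i$ be the stage at which $H_i$ is added, and consider the polynomials

$$
H_i(t)=\sum_{j\le k_i}t^{k_i-j}H_i^{[j]}.
$$

For $t\neq0$ we have $H_i(t)=t^{k_i}P_tH_iP_t$, so these matrices form a basis of $L(t)$. The same is true for $t=0$. Indeed, the map $H\mapsto H^{[k]}$ from $L\cap E_{\le k}$ onto $L_k$ has kernel $L\cap E_{\le k-1}$, so the matrices $H_i(0)=H_i^{[k_i]}$ with $k_i=k$ form a basis of $L_k$.

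The Gram–Schmidt process now gives an orthonormal basis of $L(t)$ that is analytic on $\mathbb R$, so $\Pi_t$ is analytic. By symmetry, so is the orthogonal projector onto $M(t)$. The two projectors add up to the identity for $t\ne0$, and hence also for $t=0$. □

**Lemma 4.** If **A4″** holds, then $\tilde X(t)$ and $\tilde S(t)$ are bounded as $t\to0$.

*Proof.* By symmetry it suffices to treat $\tilde X$. Suppose that $\|\tilde X(t_j)\|\to\infty$ for some sequence $t_j\to0$. Along a subsequence, $\tilde X(t_j)/\|\tilde X(t_j)\|$ converges to a nonzero matrix $Z\succeq0$. By (4) and the continuity of $\Pi_t$, we have $Z\in L(0)$. That is, $Z^{[k]}\in L_k$ for each $k$.

By Lemma 1(b) and (3), $\tilde X_{NN}(t)$ is bounded. Hence $Z_{NN}=0$, and since $Z\succeq0$, the rows and columns of $Z$ indexed by $N$ vanish. Choose $H\in L\cap E_{\le2}$ with $H^{[2]}=Z^{[2]}$. Then $H$ vanishes in the same rows and columns, and $H_{TT}=Z_{TT}\succeq0$. Condition **A4″** gives $Z_{TT}=0$.

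Using $Z\succeq0$ again, we obtain $Z=Z^{[0]}\in L_0\subset L$. Lemma 1(a) now gives $Z\bullet S(1)=0$. This is impossible, because $S(1)\succ0$ and $0\ne Z\succeq0$. □

## 4 Convergence of the central path

We now close the cycle of implications. The description of the limit is then read off from (4) at $t=0$.

**Theorem 1.** Under **A1**–**A3**, each of the following statements implies the others:

i) **A4** holds;

ii) **A4′** holds;

iii) **A4″** holds;

iv) the path $t\ne0\mapsto(\tilde X(t),\tilde S(t))$ extends to $t=0$ as a function analytic on some interval $(-\epsilon,\epsilon)$;

v) the path $s>0\mapsto(X(s^2),S(s^2),y(s^2))$ is analytic at $0$.

When they hold, the central path converges as $\nu\downarrow0$, and $t>0\mapsto(X(t^4),S(t^4),y(t^4))$ is analytic at $0$.

*Proof.* The implication i) ⇒ ii) is immediate, and ii) ⇒ iii) is Lemma 2.

iii) ⇒ iv). For $X\succ0$ and $t\in\mathbb R$, define

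$$
F(X,t)=(\mathrm{Id}-\Pi_t)(X-X^*)+\Pi_t(S^*-X^{-1}).
$$

This map is analytic by Lemma 3. Its two terms are orthogonal, so $F(X,t)=0$ if and only if $X-X^*\in L(t)$ and $X^{-1}-S^*\in L(t)^\perp$. These are the optimality conditions for maximizing the strictly concave function $\log\det X-S^*\bullet X$ over the positive definite matrices in $X^*+L(t)$. Thus $F(\cdot,t)$ has at most one zero. For $t\neq0$, that zero is $\tilde X(t)$, by (4).

By Lemma 4, $(\tilde X(t),\tilde S(t))$ has an accumulation point $(W,W')$ as $t\to0$. Since $W\succeq0$ and $WW'=I$, we have $W\succ0$. By continuity, $F(W,0)=0$. The derivative of $F$ in $X$ at $(W,0)$ is

$$
H\mapsto(\mathrm{Id}-\Pi_0)H+\Pi_0(W^{-1}HW^{-1}).
$$

If $H$ is in its kernel, then $H\in L(0)$ and $W^{-1}HW^{-1}\in L(0)^\perp$. Hence

$$
0=H\bullet(W^{-1}HW^{-1})=\|W^{-1/2}HW^{-1/2}\|^2,
$$

and $H=0$. The implicit function theorem gives an analytic curve $W(t)\succ0$ with $F(W(t),t)=0$ for $|t|<\epsilon$. By uniqueness of the zero, $\tilde X(t)=W(t)$ and $\tilde S(t)=W(t)^{-1}$ for $0<|t|<\epsilon$.

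iv) ⇒ v). By (3), for $t\neq0$,

$$
X(t^4)=\sum_{k=0}^4t^k\tilde X^{[k]}(t),\qquad S(t^4)=\sum_{k=0}^4t^{4-k}\tilde S^{[k]}(t). \tag{5}
$$

The right sides are analytic near $0$, and the left sides are even in $t$. The Taylor series therefore contain only even powers, so they are convergent power series in $s=t^2$. Since $y$ is an affine function of $S$, statement v) follows.

v) ⇒ i). The functions $X_{TT}(s^2)$ and $S_{TT}(s^2)$ are analytic at $0$, and they tend to zero by Lemma 1(c). Hence they are $\mathcal O(s)$.

The final assertion follows from v) with $s=t^2$. □

When these conditions hold, $\tilde X(0)$ and $\tilde S(0)$ denote the values of the extensions in iv). By Lemma 3 and continuity, (4) remains true at $t=0$. In particular, both matrices are positive definite. Replacing $t$ by $-t$ in (3) gives

$$
\tilde X^{[k]}(-t)=(-1)^k\tilde X^{[k]}(t),\qquad \tilde S^{[k]}(-t)=(-1)^k\tilde S^{[k]}(t), \tag{6}
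$$

so the components of odd degree vanish at $t=0$.

The feasible sets of the barrier problems in [5] are, in our notation,

$$
\begin{aligned}
\mathcal G(P)&=\{X\succ0:\ X^{[1]}=X^{[3]}=0,\ \ \mathbb AX^{[0]}=b,\ \ \mathbb AX^{[2]}\in\mathbb A(E_{\le1}),\ \ \mathbb AX^{[4]}\in\mathbb A(E_{\le3})\},\\
\mathcal G(D)&=\{S\succ0:\ S^{[1]}=S^{[3]}=0,\ \ S^{[0]}\in M+E_{\ge1},\ \ S^{[2]}\in M+E_{\ge3},\ \ S^{[4]}\in C+M\}.
\end{aligned}
$$

**Theorem 2.** Assume **A1**–**A4**, and let $(\bar X,\bar S)$ be any optimal pair. Then $\tilde X(0)$ and $\tilde S(0)$ are the unique solutions, respectively, of

$$
\max\{\log\det X-\bar S\bullet X:\ X\in\mathcal G(P)\},\qquad
\max\{\log\det S-\bar X\bullet S:\ S\in\mathcal G(D)\}.
$$

Moreover, $(X(\nu),S(\nu))$ converges to the optimal pair $(\hat X,\hat S)=(\tilde X^{[0]}(0),\tilde S^{[4]}(0))$.

*Proof.* A matrix $U\in E_k$ lies in $L_k$ if and only if $\mathbb AU\in\mathbb A(E_{\le k-1})$. It lies in $M_k$ if and only if $U\in M+E_{\ge k+1}$. Thus $\mathcal G(P)$ and $\mathcal G(D)$ consist of the positive definite matrices in $X^*+L(0)$ and $S^*+M(0)$, respectively, whose components of odd degree vanish. By (4) and (6), they contain $\tilde X(0)$ and $\tilde S(0)$.

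By (1), $S^*-\bar S\in M\cap E_4=M_4\subset M(0)$. The gradient of the first objective at $\tilde X(0)$ is therefore

$$
\tilde X(0)^{-1}-\bar S=(\tilde S(0)-S^*)+(S^*-\bar S)\in M(0)=L(0)^\perp.
$$

By strict concavity, $\tilde X(0)$ is the unique maximizer among all positive definite matrices in $X^*+L(0)$, and hence in $\mathcal G(P)$. The dual statement follows by symmetry. Letting $t\to0$ in (5) gives the limit of the central path, which is optimal because it is feasible and $\hat X\hat S=0$. □

## 5 Convergence of the derivative of the central path

The order of convergence and the limit of the normalized derivative both come from one Taylor coefficient in (5). Dots denote derivatives of each path with respect to its own parameter.

**Theorem 3.** Under **A1**–**A4**,

$$
\lim_{\nu\downarrow0}\frac{X(\nu)-\hat X}{\sqrt\nu}
=\lim_{\nu\downarrow0}2\sqrt\nu\,\dot X(\nu)
=\begin{pmatrix}
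\frac12\ddot{\tilde X}_{BB}(0)&\dot{\tilde X}_{BT}(0)&\tilde X_{BN}(0)\\
\dot{\tilde X}_{TB}(0)&\tilde X_{TT}(0)&0\\
\tilde X_{NB}(0)&0&0
\end{pmatrix},
$$

$$
\lim_{\nu\downarrow0}\frac{S(\nu)-\hat S}{\sqrt\nu}
=\lim_{\nu\downarrow0}2\sqrt\nu\,\dot S(\nu)
=\begin{pmatrix}
0&0&\tilde S_{BN}(0)\\
0&\tilde S_{TT}(0)&\dot{\tilde S}_{TN}(0)\\
\tilde S_{NB}(0)&\dot{\tilde S}_{NT}(0)&\frac12\ddot{\tilde S}_{NN}(0)
\end{pmatrix}.
$$

Both limits have a positive definite $TT$ block. In particular, $X(\nu)$ and $S(\nu)$ converge with exact order $\sqrt\nu$.

*Proof.* By Theorem 1(v), $X(\nu)=\Phi(\sqrt\nu)$ for small $\nu>0$, where $\Phi$ is analytic near $0$ and $\Phi(0)=\hat X$. Both primal limits equal $\dot\Phi(0)$, which is the coefficient of $t^2$ in $X(t^4)=\Phi(t^2)$. By (5), this coefficient is

$$
\tfrac12\ddot{\tilde X}^{[0]}(0)+\dot{\tilde X}^{[1]}(0)+\tilde X^{[2]}(0),
$$

the first matrix in the statement. Its $TT$ block is a nonempty principal submatrix of $\tilde X(0)\succ0$. The dual statement follows by symmetry. □

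The off-diagonal estimates with which [5] begins now follow, in a sharper form.

**Corollary 1.** Under **A1**–**A3** and either **A4** or **A4′**,

$$
X_{BT}(\nu),\ S_{TN}(\nu)=\mathcal O(\sqrt\nu),\qquad X_{TN}(\nu),\ S_{BT}(\nu)=\mathcal O(\nu).
$$

*Proof.* By Theorem 1(iv) and (6), the components of $\tilde X(t)$ and $\tilde S(t)$ of degrees $1$ and $3$ are $\mathcal O(t)$. Substitute this in (3) and put $\nu=t^4$. □

By Theorem 3, $\|X_{TT}(\nu)\|$ and $\|S_{TT}(\nu)\|$ have exact order $\sqrt\nu$. Corollary 1 therefore implies Theorem 1 and Corollary 1 of [5], whose statements amount to the bounds $o(\nu^{1/4})$ and $o(\nu^{3/4})$ for these two pairs of blocks.
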